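# Soft Bellman Residual Minimization in Polynomial Time without Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

Global guarantees for soft (entropy-regularized) Bellman residual minimization usually require more than a model containing the optimal value function. They assume Bellman completeness, a realizable auxiliary class, or a Polyak–Łojasiewicz (PL) inequality. We give an algorithm for linear models that needs none of these. It requires pushforward coverage of the data, and optimal action probabilities within a factor $K$ of a reference policy. For every fixed $K$, its running time is polynomial in the dimension, the effective horizon, the number of actions, the coverage coefficient and the inverse accuracy. With a nonsingular feature covariance, it attains mean squared Bellman error $O(1/n)$ and policy suboptimality $O(1/n)$. The proof encloses the unknown soft value between two polynomials whose degree is independent of the horizon, and compares them in a transition model learned along the way. A statistical query lower bound of $d^{\Omega(\log K)}$ shows that, in that model of computation, the exponent must grow with $K$.

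## 1 Introduction

Offline reinforcement learning (RL) seeks a good policy from logged transitions. Bellman residual minimization (BRM) does this by fitting the Bellman equation directly (Baird, 1995). A squared conditional expectation cannot be estimated without bias from one next state, so BRM is usually written as a minimax problem with an auxiliary function (Antos et al., 2008; Dai et al., 2018).

Kang and Jang (2025), building on Kang et al. (2025), proved that stochastic gradient descent–ascent (SGDA) on this problem has excess risk $O(1/n)$. Their theorem assumes PL and quadratic growth. To read it as a bound on the Bellman error, the auxiliary class must also contain the relevant conditional expectations. Neither requirement follows from realizability of $Q^*$. Section 4 gives a realizable four-state problem on which PL fails.

Statistically, realizability can suffice. For the unregularized problem, Xie and Jiang (2021) obtained polynomial sample complexity under pushforward coverage, and Foster et al. (2022) showed that ordinary concentrability is not enough. However, the algorithm of Xie and Jiang enumerates the function class, which takes exponential time for linear models.

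The difficulty for iterative methods is the horizon. A change of policy can expand a mean-square error by a constant factor at each step, and a discount factor near one does not compensate for this. We therefore ask:

> *Can a realizable soft Bellman equation be solved from offline data in time polynomial in both the dimension and the horizon?*

**Contributions.** The answer is yes when the soft-optimal policy has bounded overlap $K$ with the reference policy. This holds whenever the optimal values of the actions at each state differ by at most $\eta\ln K$, where $\eta$ is the temperature. Values at different states may still differ by the order of the horizon, and likelihood ratios of trajectories may be exponentially large.

1. We learn a near-optimal policy in polynomial time for every fixed $K$ (Theorem 2). The behavior policy is unknown, no auxiliary or transition class is supplied, and misspecification is allowed.
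2. We obtain the $O(1/n)$ Bellman error rate (Theorem 3). Here $K$ affects only the sample size at which the rate begins to hold.
3. We show that statistical query algorithms need complexity $d^{\Omega(\log K)}$, even at discount factor $1/2$ (Theorem 4).

To our knowledge, Theorem 2 is the first guarantee for this problem that is polynomial in dimension and horizon and whose only representation assumption concerns the optimal $Q$-function.

**Technical Sketch.** Approximating the soft maximum accurately enough to survive error propagation would require a degree that grows with the horizon. We instead use a one-sided approximation adapted to the current policy. Its error is absorbed by a Kullback–Leibler (KL) divergence, so constant degree suffices.

We then fit a transition density against the coefficients of these polynomials, weighted by the density's own predictions. This weighting lets us run a sup-norm contraction argument on a small random grid.

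**Table 1.** Guarantees for offline control with a realizable value class. Coverage conditions differ between rows.

| Work | Additional requirement | Computation |
|---|---|---|
| Chen and Jiang (2019) | Bellman completeness | regression or minimax oracle |
| Xie and Jiang (2021) | pushforward coverage | enumeration of the class |
| Uehara et al. (2023) | realizable dual function | minimax oracle |
| Kang and Jang (2025) | PL, quadratic growth, auxiliary realizability | SGDA |
| van der Laan and Kallus (2025) | approximation along a temperature path, occupancy ratio estimates | weighted regression |
| **This paper** | pushforward coverage, bounded overlap | polynomial time (linear class) |

## 2 Setup and Backgrounds

**Markov Decision Process.** The state space $\mathcal S$ is standard Borel and the action set $\mathcal A$ is finite. We write $x=(s,a)$. The transition kernel $P$ is unknown, the reward is known and satisfies $|r|\le1$, and the initial law is $\nu_0$. The discount factor is $\beta\in(0,1)$, and $H=1/(1-\beta)$.

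The data are independent transitions $(s,a,s')$ with $s\sim\mu_S$, $a\sim\pi_D(\cdot|s)$ and $s'\sim P(\cdot|s,a)$. The law of $x$ is $\mu$. Both $\mu_S$ and $\pi_D$ are unknown.

**Policy and value functions.** Fix $\eta>0$ and a known policy $\pi_{\rm ref}$ with full support. Write $\langle\pi,f\rangle(s)=\sum_a\pi(a|s)f(s,a)$. The objective is
$$J(\pi)=\mathbb E_\pi\sum_{t\ge0}\beta^t\big[r(x_t)-\eta\,\mathrm{KL}(\pi\|\pi_{\rm ref})(s_t)\big].$$
For bounded $Q$, define
$$V_Q=\eta\ln\langle\pi_{\rm ref},e^{Q/\eta}\rangle,\qquad \pi_Q=\pi_{\rm ref}\,e^{(Q-V_Q)/\eta},\qquad \mathcal TQ=r+\beta PV_Q .$$
The fixed point of $\mathcal T$ is $Q^*$. We put $V^*=V_{Q^*}$ and $\pi^*=\pi_{Q^*}$, and note that $|Q^*|,|V^*|\le H$. A uniform $\pi_{\rm ref}$ gives the usual entropy regularization up to an additive constant.

Every policy satisfies $V_Q=\langle\pi,Q\rangle-\eta\mathrm{KL}(\pi\|\pi_{\rm ref})+\eta\mathrm{KL}(\pi\|\pi_Q)$. Telescoping gives
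$$\mathbb E_{\nu_0}V_Q-J(\pi)=\sum_{t\ge0}\beta^t\,\mathbb E_\pi\big[\eta\mathrm{KL}(\pi\|\pi_Q)(s_t)+(Q-\mathcal TQ)(x_t)\big].\tag{1}$$

### 2.1 Bellman Residual Minimization

The mean squared Bellman error is $\mathrm{MSBE}(Q)=\mathbb E_\mu(\mathcal TQ-Q)^2$. We use $Q_\theta=\theta^\top\phi$, with known features $\phi(x)\in\mathbb R^d$ of norm at most one. The constants $B,C,K\ge1$ below are known.

- **(C1) Approximate realizability.** There is $\bar\theta$ with $\|\bar\theta\|\le B$ such that $\bar Q=Q_{\bar\theta}$ satisfies $\|\mathcal T\bar Q-\bar Q\|_\infty\le\varepsilon_{\rm app}$.
- **(C2) Pushforward coverage.** We have $P(\cdot|x)\le C\mu_S$ for all $x$, $\nu_0\le C\mu_S$, and $\pi_D(a|s)\ge1/C$.
- **(C3) Overlap.** The policy $\bar\pi=\pi_{\bar Q}$ satisfies $1/K\le\bar\pi/\pi_{\rm ref}\le K$.

Write $\bar V=V_{\bar Q}$. If $\varepsilon_{\rm app}=0$, then $\bar Q=Q^*$. Condition (C2) is the assumption of Xie and Jiang (2021), and it implies $|\mathcal A|\le C$.

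We measure the size of a problem by
$$N=2dBCHK(\eta+1/\eta).$$
Running time counts arithmetic operations and evaluations of $\exp$, $\ln$, $r$, $\phi$ and $\pi_{\rm ref}$.

### 2.2 Polynomial Bounds on the Soft Value

Let $\Pi$ be the set of policies with $1/(2K)\le\pi/\pi_{\rm ref}\le2K$. Put
$$\Lambda=2K^2,\qquad \rho=\ln\Lambda,\qquad \iota=1/(64\Lambda^5).$$
Fix polynomials $p,q$ such that
$$|p(y)-e^y|\le\iota|y|\quad(|y|\le2\rho),\qquad |q(z)-1/z|\le\iota\quad(1/2\le z\le2\Lambda).$$
A Taylor polynomial of degree $O(\rho)$ serves for $p$. For $q$, take $\frac1{2\Lambda}\sum_{i<j}(1-\frac z{2\Lambda})^i$. Its error is at most $2e^{-j/(4\Lambda)}$, so $j=O(\Lambda\rho)$ suffices.

Given $\pi\in\Pi$, set $\ell=\eta\ln(\pi/\pi_{\rm ref})$ and
$$g_\theta=\frac{Q_\theta-\ell-\langle\pi,Q_\theta-\ell\rangle}{\eta},\qquad Z_\theta=\langle\pi,p(g_\theta)\rangle .$$
Define
$$\pi^-_\theta=\pi,\qquad \pi^+_\theta=\pi\big[1+q(Z_\theta)\big(p(g_\theta)-Z_\theta\big)\big],\qquad V^\pm_\theta=\langle\pi^\pm_\theta,Q_\theta-\ell\rangle.\tag{2}$$
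At each state these are polynomials in $\theta$, with computable coefficients and degree at most
$$k=O\big(K^2\ln^2(2K)\big).$$
The $\ell_1$ norm of the coefficients is submultiplicative, so it is at most $N^{O(k)}$ for each of them.

**Lemma 1 (Polynomial sandwich).** *Under (C3), every $\pi\in\Pi$ satisfies $\pi^+_{\bar\theta}\in\Pi$ and*
$$V^-_{\bar\theta}=\bar V-\eta\,\mathrm{KL}(\pi\|\bar\pi)\ \le\ \bar V\ \le\ V^+_{\bar\theta}.$$

These inequalities have no additive error, and $k$ depends only on $K$.

### 2.3 The Algorithm

The algorithm maintains functions $w(x,s')$ and $\omega(x)$ with values in $[0,C]$. They stand in for
$$w^*(x,\cdot)=\frac{dP(\cdot|x)}{d\mu_S},\qquad \omega^*=\frac1{\pi_D},$$
although they need not converge to these functions.

A *grid* $S$ consists of the starting states of $m$ fresh transitions. Define
$$W\psi(x)=\mathbb E_{s\sim\mu_S}[w(x,s)\psi(s)],\qquad \hat W_S\psi(x)=\frac1m\sum_{s\in S}w(x,s)\psi(s),\qquad \hat P_S\psi=\frac{\hat W_S\psi}{\max\{1,\hat W_S1\}}.$$
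The kernel $\hat P_S$ is nonnegative and has mass at most one.

We use two kinds of tests.

- An *action test* is a function $g(x)$. Its discrepancy is $\mathbb E[\omega(x)g(x)-\sum_{a'}g(s,a')]$.
- A *transition test* is a triple $(\alpha,\psi,S)$. Its discrepancy is $\mathbb E[\alpha(x)(\hat P_S\psi(x)-\psi(s'))]$.

Both expectations are over one fresh transition, so no double sampling is needed.

**Algorithm 1.** Start from $w=\omega=1$. Given $L,m,\xi,\gamma$, repeat the following round with fresh data.

1. **Plan.** Draw independent grids $S_0,\dots,S_L$, and write $\hat P_l=\hat P_{S_l}$. Set $\pi_0=\pi_{\rm ref}$ and $\hat V_0=0$. For $l=1,\dots,L$, define at every state
$$f_l=r+\beta\hat P_{l-1}\hat V_{l-1},\qquad \hat V_l=\max_{\pi\in\Pi}\{\langle\pi,f_l\rangle-\eta\mathrm{KL}(\pi\|\pi_{\rm ref})\}.$$
Let $\pi_l$ be the maximizer, and form $\pi^\pm_{l,\theta},V^\pm_{l,\theta}$ from $\pi_l$ by (2), for $0\le l\le L$.

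2. **Form tests.** Let $\mathcal N_L=\{1\}$, and let $\mathcal N_l=\{w(x,\cdot):x\in S_{l+1}\times\mathcal A\}$ for $1\le l<L$. For each $l\ge1$, each $\nu\in\mathcal N_l$ and each sign, put
$$e^\pm_{l,\theta}=Q_\theta-r-\beta\hat P_{l-1}V^\pm_{l-1,\theta}.$$
Include every coefficient of the polynomial $\nu\pi^\pm_{l,\theta}e^\pm_{l,\theta}$ as an action test. Include $(\alpha,\psi,S_{l-1})$ for every coefficient $\alpha$ of $\omega\nu\pi^\pm_{l,\theta}$ and every coefficient $\psi$ of $V^\pm_{l-1,\theta}$.

3. **Check.** Estimate all discrepancies from $m$ fresh transitions. If every estimate has absolute value at most $3\xi$, return $\hat\pi=\pi_L$.

4. **Update.** Otherwise choose a violated test, and let $\sigma$ be the sign of its estimate. According to its type, set
$$\omega\leftarrow\omega-\gamma\sigma g\qquad\text{or}\qquad w(x,s')\leftarrow w(x,s')-\gamma\sigma\alpha(x)\big[\psi(s')-\mathbf 1\{\hat W_S1(x)>1\}\hat P_S\psi(x)\big].$$
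Clip the result to $[0,C]$.

## 3 Computation and Generalization for Bellman Residual Minimization

### 3.1 Computation

**Theorem 2 (Polynomial-time learning).** *Assume (C1)–(C3), and let $\varepsilon,\delta\in(0,1)$. With the parameters in Appendix A.2, Algorithm 1 uses*
$$N^{O(k)}\,\mathrm{poly}\big(1/\varepsilon,\ln(2/\delta)\big)$$
*samples and time. Its output can be evaluated at any state within the same time bound. With probability at least $1-\delta$,*
$$CH\eta\,\mathbb E_{\mu_S}\mathrm{KL}(\hat\pi\|\bar\pi)\le\varepsilon+2C^3H^2\varepsilon_{\rm app},\qquad J(\pi^*)-J(\hat\pi)\le\varepsilon+4C^3H^2\varepsilon_{\rm app}.$$

*Proof sketch.*

*Step 1 (termination).* Each update decreases the squared distance from $(w,\omega)$ to $(w^*,\omega^*)$ by an inverse-polynomial amount.

*Step 2 (from coefficients to the unknown parameter).* At termination every coefficient passes its test, so the polynomials pass at $\bar\theta$. Lemma 1 then gives two Bellman inequalities in the learned model, averaged against each weight in $\mathcal N_l$.

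*Step 3 (contraction).* These weights are the unnormalized rows of the learned kernel. The averaged inequalities can therefore be iterated in the sup norm over grid points. This bounds the mean of $V^+_{L,\bar\theta}-V^-_{L,\bar\theta}$, which dominates $\eta\mathrm{KL}(\hat\pi\|\bar\pi)$.

The full proof is in Appendix A.2.

**Remark (Role of each condition).** Overlap bounds the degree in Lemma 1. Linearity reduces the unknown functions to polynomially many coefficients. Coverage bounds the initial potential and the grid size. Errors accumulate over the horizon by a factor $H$, so the horizon does not enter the exponent.

### 3.2 Generalization

The policy from Theorem 2 lets us learn a $d$-dimensional auxiliary class and a starting point from which the empirical BRM problem is easy to solve.

**Theorem 3 (Fast rate).** *Assume (C1)–(C3) with $\varepsilon_{\rm app}=0$, and suppose $\mathbb E_\mu\phi\phi^\top\succeq\lambda I$ for a known $\lambda>0$. If*
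$$n\ge N^{O(k)}\,\mathrm{poly}\big(1/\lambda,\ln(2/\delta)\big),$$
*then an algorithm running in time polynomial in $n$ returns $\hat\theta$ such that, with probability at least $1-\delta$,*
$$\|\hat\theta-\bar\theta\|^2\le\epsilon_n:=O\!\left(\frac{C^4H^6\ln(2/\delta)}{\lambda^2n}\right).$$
*On the same event,*
$$\mathrm{MSBE}(Q_{\hat\theta})\le4\epsilon_n,\qquad J(\pi^*)-J(\pi_{Q_{\hat\theta}})\le\frac{H\epsilon_n}{2\eta}.$$

### 3.3 Dependence on Overlap

A statistical query of tolerance $\tau$ specifies a function of $(s,a,s')$ with values in $[-1,1]$ and receives its mean to within $\tau$ (Kearns, 1998). This model covers gradient methods whose guarantees use only the accuracy of their gradient estimates.

**Theorem 4 (Lower bound).** *There is an absolute integer $c$ with the following property. For every $j\ge1$ and every prime $R\ge\max\{cj,16^c\}$, there is a family of problems satisfying the assumptions of Theorem 3 with*
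$$\beta=\tfrac12,\quad \eta=\tfrac1{8cj},\quad K=e^{2cj},\quad C\le K,\quad d=cjR+2,\quad B=2\sqrt d,\quad \lambda=1/d .$$
*Suppose an algorithm makes $t$ queries of tolerance $\tau$, where $t/\tau^2\le d^{j/6}$. Then for some problem in the family and some valid answers, its policy has suboptimality at least $1/40$ with probability at least $1/2$.*

Thus no statistical query algorithm has complexity $f(K)\,\mathrm{poly}(N)$, for any function $f$.

## 4 Illustration

Conditions (C1)–(C3) do not give BRM a benign landscape. Take four states $s_0,s_1,s_+,s_-$ and two actions $a=\pm1$. Let $r=0$ and $\eta=1$, and let $\mu$ and $\pi_{\rm ref}$ be uniform. State $s_0$ moves to $s_1$. Action $\pm1$ moves $s_1$ to the absorbing state $s_\pm$. The single feature is
$$\phi(s_0,a)=\tfrac12,\qquad \phi(s_1,a)=a,\qquad \phi(s_\pm,a)=\pm1 .$$
Here $Q^*=0$, and the conditions hold with $C=4$ and any $K\ge1$. Direct calculation gives
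$$4\,\mathrm{MSBE}(Q_\theta)=(\beta\ln\cosh\theta-\theta/2)^2+3(1-\beta)^2\theta^2 .$$
For $\beta\in[0.99,1)$, this expression exceeds $0.016$ at $\theta=0.5$ and at $\theta=2$, and it is below $0.001$ at $\theta=1.2$. It therefore has a local minimum of positive value in $(0.5,2)$. No PL inequality holds on that interval.

## 5 Conclusion and Limitations

Under pushforward coverage and bounded overlap, linear realizability suffices to solve the soft Bellman equation in polynomial time and at rate $O(1/n)$. The auxiliary class and the local geometry that a BRM analysis needs can both be produced from the data.

**Limitations and future work.** The exponent in the upper bound is $O(K^2\ln^2(2K))$, whereas the lower bound gives $\Omega(\ln K)$ and applies only to statistical queries. The polynomial is too large for the algorithm to be practical as stated. The results concern fixed features and independent transitions. They do not cover the hard maximum, trained hidden layers, or plain SGDA. The lower bound uses many actions, so it leaves open whether overlap can be dropped when there are only two.

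## Appendix A: Technical Proofs

### A.1 Supporting Lemmas

**Proof of Lemma 1.** Fix a state, evaluate at $\bar\theta$, and drop that subscript. Put $u=\bar\pi/\pi\in[1/\Lambda,\Lambda]$ and $h=\ln u$. Then $\bar Q-\ell=\bar V+\eta h$, which gives the formula for $V^-$.

By (2), $\sum_a\pi^+(a)=1$. It remains to show that $\pi^+\in\Pi$ and $\langle\pi^+,h\rangle\ge0$.

We have $g=h-\langle\pi,h\rangle$, so $|g|\le2\rho$. Let
$$v=\langle\pi,g^2\rangle^{1/2},\qquad Z_0=\langle\pi,e^g\rangle=e^{-\langle\pi,h\rangle}\in[1,\Lambda].$$
Then $u=1+(e^g-Z_0)/Z_0$. Also $|Z-Z_0|\le\iota v\le2\rho\iota\le1/2$, so $Z\in[1/2,2\Lambda]$. It follows that
$$|q(Z)|\le3,\qquad |q(Z)-1/Z_0|\le(1+4\rho)\iota .$$
The exponential is $\Lambda^2$-Lipschitz on $[-2\rho,2\rho]$, so $|e^g-Z_0|\le\Lambda^2(|g|+v)$. Now write
$$\frac{\pi^+}{\pi}-u=q(Z)\big[(p(g)-e^g)-(Z-Z_0)\big]+\Big(q(Z)-\frac1{Z_0}\Big)(e^g-Z_0).$$
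Since $3+(1+4\rho)\Lambda^2\le8\Lambda^3$, we obtain
$$\Big|\frac{\pi^+}{\pi}-u\Big|\le\frac{|g|+v}{8\Lambda^2}.\tag{3}$$
The right side is at most $1/(2\Lambda)\le u/2$. Hence $\bar\pi/2\le\pi^+\le3\bar\pi/2$, and $\pi^+\in\Pi$.

The function $he^h-e^h+1$ vanishes at zero and has derivative $he^h$. It is therefore at least $h^2/(2\Lambda)$ for $h\ge-\rho$. Consequently
$$\langle\bar\pi,h\rangle=\langle\pi,he^h-e^h+1\rangle\ge\frac{v^2}{2\Lambda}.$$
By (3),
$$|\langle\pi^+-\bar\pi,h\rangle|=|\langle\pi^+-\bar\pi,g\rangle|\le\frac{v^2}{4\Lambda^2}.$$
Thus $\langle\pi^+,h\rangle\ge0$. ∎

The next lemma allows any rule for generating tests, because we use it twice.

**Lemma 5 (Fitting).** *Assume (C2). Suppose each round draws fresh grids and produces at most $M$ tests, with $|g|,|\alpha|,|\psi|\le G$ and $G\ge1$. Suppose that, given earlier rounds, $\psi$ is independent of $S$ in every transition test $(\alpha,\psi,S)$. Run Steps 3 and 4 with*
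$$\gamma=\frac{\xi}{4G^4},\qquad T=\Big\lceil\frac{8C^2G^4}{\xi^2}\Big\rceil+1,\qquad m\ge\frac{c_0C^2G^6}{\xi^2}\ln\frac{2TM}\delta,$$
*where $c_0$ is a large absolute constant. With probability at least $1-\delta$, the procedure stops within $T$ rounds. On this event, all true discrepancies in the last round have absolute value at most $4\xi$, and every transition test satisfies*
$$\mathbb E_\mu|\hat W_S\psi-W\psi|\le\frac\xi{2G^2},\qquad \mathbb E_\mu|\hat W_S1-W1|\le\frac\xi{2G^2}.\tag{4}$$

*Proof.* Condition on earlier rounds and on $\psi$. Each left side of (4) has expectation at most $CG/\sqrt m$. Replacing one grid point changes it by at most $2CG/m$. McDiarmid's inequality therefore gives (4) with the required probability.

The summands in the empirical discrepancies are bounded by $2CG^2$. By Hoeffding's inequality, every estimate is within $\xi$ of its mean. A union bound makes these statements hold for all tests in the first $T$ rounds. In particular, the true discrepancies are at most $4\xi$ at termination.

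Consider the potential
$$\Psi=\|w-w^*\|^2_{L^2(\mu\otimes\mu_S)}+\|\omega-\omega^*\|^2_{L^2(\mu)}\le2C^2 .$$
A violated test has true discrepancy $D$ with $\sigma D>2\xi$. Write its update as a step $-\gamma u$, where $|u|\le2G^2$.

For an action test, $\mathbb E_\mu[u(\omega-\omega^*)]=\sigma D$. For a transition test,
$$\mathbb E_{\mu\otimes\mu_S}[u(w-w^*)]=\sigma\,\mathbb E_\mu\Big[\alpha\Big(W\psi-P\psi-\mathbf 1\{\hat W_S1>1\}(W1-1)\hat P_S\psi\Big)\Big].$$
By (4), replacing $W$ with $\hat W_S$ changes this by at most $\xi$. After the replacement it equals $\sigma D$, because
$$\hat W_S\psi-(\hat W_S1-1)_+\hat P_S\psi=\hat P_S\psi .$$
In both cases the inner product is at least $\xi$.

Clipping cannot increase $\Psi$, since $w^*$ and $\omega^*$ take values in $[0,C]$. Each update therefore decreases $\Psi$ by at least $2\gamma\xi-4\gamma^2G^4=\xi^2/(4G^4)$. There are fewer than $T$ updates. ∎

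### A.2 Proof of Theorem 2

**Step 1: termination.** All tests are bounded by some $G=N^{O(k)}$, which we take to be at least $3N$. This bound does not depend on $m$ or $L$, because each $\hat P_l$ has mass at most one. There are at most $M=LmN^{O(k)}$ tests per round.

Given earlier rounds, $\pi_l$ depends only on $S_0,\dots,S_{l-1}$. The coefficients of $V^\pm_{l,\theta}$ are therefore independent of $S_l$, and Lemma 5 applies. Take $\gamma,T,m$ from that lemma with failure probability $\delta/2$, and abort after $T$ rounds. We choose $\xi$ and $L$ below.

From now on, evaluate all polynomials at $\bar\theta$ and omit this subscript. Define
$$U^\pm_l=\pm(V^\pm_l-\hat V_l),\qquad \varrho^\pm_l=\pm\langle\pi^\pm_l,e^\pm_l\rangle .$$
We have $|\hat V_l|\le H$ and, by Lemma 1, $|V_l^\pm|\le B+\eta\ln(2K)$. Hence $U^\pm_l$ and $\varrho^\pm_l$ are bounded by $G$.

These functions depend only on the grids below $l$, while $\mathcal N_l$ depends only on $S_{l+1}$. All of them are therefore independent of $S_l$. By Hoeffding's inequality, with probability at least $1-\delta/2$, every round satisfies
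$$\frac1m\sum_{s\in S_l}\nu(s)\varrho^\pm_l(s)\le\mathbb E_{\mu_S}[\nu\varrho^\pm_l]+\xi,\qquad \mathbb E_{\mu_S}U^\pm_L\le\frac1m\sum_{s\in S_L}U^\pm_L(s)+\xi\tag{5}$$
for all $l\ge1$ and $\nu\in\mathcal N_l$. We work on both good events and consider the last round.

**Step 2: averaged Bellman inequalities.** Lemma 1 gives $\pm\bar V\le\pm V^\pm_{l-1}$. Together with (C1), this yields the pointwise bound
$$\pm e^\pm_l\le\pm\beta(P-\hat P_{l-1})V^\pm_{l-1}+\varepsilon_{\rm app}.\tag{6}$$
There are $N^{O(k)}$ monomials of degree at most $2k$, and each is at most $B^{2k}$ in absolute value at $\bar\theta$. Summing the coefficient discrepancies gives
$$\Big|\mathbb E_{\mu_S}[\nu\langle\pi^\pm_l,e^\pm_l\rangle]-\mathbb E_\mu[\omega\nu\pi^\pm_le^\pm_l]\Big|\le N^{O(k)}\xi,$$
$$\Big|\mathbb E_\mu\big[\omega\nu\pi^\pm_l(P-\hat P_{l-1})V^\pm_{l-1}\big]\Big|\le N^{O(k)}\xi .$$
Multiply (6) by $\omega\nu\pi^\pm_l$, which lies in $[0,C^2]$, and take expectations. We obtain
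$$\mathbb E_{\mu_S}[\nu\varrho^\pm_l]\le b:=N^{O(k)}\xi+C^2\varepsilon_{\rm app}\qquad(\nu\in\mathcal N_l).\tag{7}$$

**Step 3: contraction.** At each state $\Pi$ is convex. First-order optimality of $\pi_l$ gives
$$\big\langle\pi',f_l-\eta\ln(\pi_l/\pi_{\rm ref})\big\rangle\le\hat V_l\qquad(\pi'\in\Pi),$$
with equality at $\pi'=\pi_l$. Apply the inequality to $\pi^+_l\in\Pi$ and the equality to $\pi^-_l=\pi_l$. For both signs,
$$U^\pm_l\le\pm\langle\pi^\pm_l,\bar Q-f_l\rangle=\varrho^\pm_l+\beta\langle\pi^\pm_l,\hat P_{l-1}U^\pm_{l-1}\rangle.\tag{8}$$

Fix a sign. For $0\le l<L$, let
$$D_l=\max_{x\in S_{l+1}\times\mathcal A}\big(\hat P_lU^\pm_l(x)\big)_+ .$$
Then $D_0\le B$, and (8) gives $U^\pm_l\le\varrho^\pm_l+\beta D_{l-1}$ on $S_l$.

For $1\le l<L$ and $x\in S_{l+1}\times\mathcal A$, the row $w(x,\cdot)$ belongs to $\mathcal N_l$. Hence (5) and (7) give $\hat P_l\varrho^\pm_l(x)\le b+\xi$, and therefore
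$$D_l\le b+\xi+\beta D_{l-1}.$$
At the last layer we use $\nu=1$ and both parts of (5). This gives
$$\mathbb E_{\mu_S}U^\pm_L\le H(b+2\xi)+\beta^LB .$$
Adding the two signs and applying Lemma 1,
$$\eta\,\mathbb E_{\mu_S}\mathrm{KL}(\hat\pi\|\bar\pi)\le\mathbb E_{\mu_S}[V^+_L-V^-_L]\le2H(b+2\xi)+2\beta^LB .$$
Choose $L=\lceil H\ln(4BCH/\varepsilon)\rceil$ and a sufficiently small $\xi=\varepsilon/N^{O(k)}$. This proves the first claim.

**Step 4: policy value.** By (C2), the state law under any policy at any time is at most $C\mu_S$. Apply (1) with $Q=\bar Q$ to both $\pi^*$ and $\hat\pi$:
$$J(\pi^*)-J(\hat\pi)\le CH\eta\,\mathbb E_{\mu_S}\mathrm{KL}(\hat\pi\|\bar\pi)+2H\varepsilon_{\rm app}.$$
This proves the second claim.

**Step 5: running time.** The algorithm uses at most $T(L+2)m$ transitions. Let $\Omega$ be the set of all states in them. Store $w$ as a table on $(\Omega\times\mathcal A)\times\Omega$ and $\omega$ as a table on $\Omega\times\mathcal A$.

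Every grid lies in $\Omega$. The current tables therefore determine all policies and tests on $\Omega$, and then the next tables. The maximizer in the planning step has the form
$$\pi_l=\pi_{\rm ref}\cdot\mathrm{clip}_{[1/(2K),\,2K]}\big(te^{f_l/\eta}\big).$$
The normalizing scalar $t$ solves a monotone piecewise linear equation and is found by sorting. Each round thus takes time polynomial in $|\Omega|$, $L$ and $N^k$.

To evaluate $\hat\pi$ at a new state, add that state to $\Omega$ and replay the recorded updates. ∎

### A.3 Proof of Theorem 3

Put $\kappa=\lambda/(16H^2C^2)$. The three stages below use disjoint data, with at least $n/2$ transitions reserved for the last. Each stage is given failure probability $\delta/3$.

**Stage 1: a preliminary policy.** By Theorem 2, we obtain $\hat\pi\in\Pi$ with
$$C\,\mathbb E_{\mu_S}\mathrm{KL}(\hat\pi\|\pi^*)\le\kappa^2/1024 .$$
Write $\hat\phi=\langle\hat\pi,\phi\rangle$.

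**Stage 2: an auxiliary class.** Apply Lemma 5 again, with $G=2$ and $\xi=\kappa/(32d)$. Each round draws one grid $S$, sets
$$z=\phi-\beta\hat P_S\hat\phi,$$
and uses the $d^2$ transition tests $(z_i,\hat\phi_j,S)$. Keep the final $z$, which satisfies $\|z\|\le2$. Define
$$\Sigma=\mathbb E_\mu zz^\top,\qquad \Gamma=\mathbb E\big[z(x)(\phi(x)-\beta\hat\phi(s'))^\top\big].$$
The tests give $\|\Gamma-\Sigma\|\le4d\xi=\kappa/8$. We claim that
$$\kappa I\preceq\Sigma\preceq4I.\tag{9}$$

The upper bound is immediate. For the lower bound, let $P^\circ\psi=W\psi/\max\{1,W1\}$. This kernel has mass at most one and density at most $C$. Fix a unit vector $v$, and set
$$D=P^\circ(v^\top\hat\phi),\qquad y=v^\top\phi-\beta D .$$
Then $D=P^\circ\langle\hat\pi,y+\beta D\rangle$. Jensen's inequality and $\hat\pi\le C\pi_D$ give $|P^\circ\langle\hat\pi,y\rangle|\le C\|y\|_{L^2(\mu)}$. Hence $\|D\|_\infty\le HC\|y\|_{L^2(\mu)}$, and
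$$\sqrt\lambda\le\|v^\top\phi\|_{L^2(\mu)}\le2HC\|y\|_{L^2(\mu)}.$$
Thus $\|y\|_{L^2(\mu)}\ge2\sqrt\kappa$.

For $|\psi|\le1$ we have
$$|\hat P_S\psi-P^\circ\psi|\le\min\big\{2,\ |\hat W_S\psi-W\psi|+|\hat W_S1-W1|\big\}.$$
By (4), $\|v^\top z-y\|^2_{L^2(\mu)}\le2d\xi\le\kappa$. This proves (9).

**Stage 3: solving the empirical equation.** Let $\mathbb E_n$ average over the remaining data, and define
$$\delta_\theta=r(x)+\beta V_{Q_\theta}(s')-Q_\theta(x),\qquad F(\theta)=\mathbb E_n[z(x)\delta_\theta].$$
Let $\Gamma_n$ be the empirical version of $\Gamma$, and put $r_0=\kappa\eta/16$.

The vectors $z\delta_{\bar\theta}$ have mean zero and norm at most $4H$. The law of $s'$ is at most $C\mu_S$, and $\mathrm{KL}(\hat\pi\|\pi^*)\le\rho$. For $n$ as in the theorem, the inequalities of Hoeffding and McDiarmid give
$$\|F(\bar\theta)\|\le\zeta:=O\Big(H\sqrt{\tfrac{\ln(2/\delta)}n}\Big)\le\frac{\kappa r_0}8,\qquad \|\Gamma_n-\Sigma\|\le\frac\kappa4,\qquad \mathbb E_n\mathrm{KL}(\hat\pi\|\pi^*)(s')\le\frac{\kappa^2}{512}.$$

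To initialize, replace $V_{Q_\theta}$ in $F$ by $\langle\hat\pi,Q_\theta\rangle-\eta\mathrm{KL}(\hat\pi\|\pi_{\rm ref})$. The resulting map is affine with derivative $-\Gamma_n$. Let $\theta_0$ be its zero. At $\bar\theta$, the replacement lowers the value by $\eta\mathrm{KL}(\hat\pi\|\pi^*)$. Therefore
$$\|\theta_0-\bar\theta\|\le\frac2\kappa\Big(\zeta+\frac{2\eta\kappa^2}{512}\Big)\le r_0 .$$

Now iterate $\theta_{t+1}=\theta_t+F(\theta_t)/4$. Differentiating the softmax gives $\|\pi_{Q_\theta}-\pi^*\|_1\le\|\theta-\bar\theta\|/\eta$. On the ball $\|\theta-\bar\theta\|\le r_0$, this bound and Pinsker's inequality give
$$\|\nabla F(\theta)+\Gamma_n\|\le2\,\mathbb E_n\|\pi_{Q_\theta}(\cdot|s')-\hat\pi(\cdot|s')\|_1\le\frac\kappa4 .$$
By (9), the iteration map is $(1-\kappa/8)$-Lipschitz on this ball. Hence
$$\|\theta_{t+1}-\bar\theta\|\le(1-\kappa/8)\|\theta_t-\bar\theta\|+\zeta/4 .$$
The iterates stay in the ball. After $O(\kappa^{-1}\ln(Nn))$ steps they are within $3\zeta/\kappa$ of $\bar\theta$, which proves the parameter bound.

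The MSBE bound follows from $\|\mathcal TQ_\theta-Q_\theta\|_\infty\le2\|\theta-\bar\theta\|$. Hoeffding's lemma gives $\mathrm{KL}(\pi_{Q_\theta}\|\pi^*)\le\|\theta-\bar\theta\|^2/(2\eta^2)$, and (1) then gives the policy bound. ∎

The iterates converge to a zero of $F$. That point globally minimizes the empirical bi-conjugate BRM objective $\max_v\mathbb E_n[2(v^\top z)\delta_\theta-(v^\top z)^2]$, whose auxiliary class is the span of the learned $z$.

### A.4 Proof of Theorem 4

Expectations on the cube $\{\pm1\}^M$ are uniform unless marked otherwise. Put $u(X)=M^{-1}\sum_iX_i$.

**Lemma 6.** *For every $j\ge1$ there is a function $G_0$ on the cube such that $\|G_0\|_\infty\le3\sqrt{2j/M}$ and $u-G_0$ is orthogonal to all polynomials of degree at most $j$.*

*Proof.* We use the hypercontractive inequality $\|f\|_t\le(t-1)^{\deg f/2}\|f\|_2$ for $t\ge2$ (O'Donnell, 2014, Chapter 9).

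Let $\deg f\le j$. The case $t=4$, together with $\|f\|_2\le\|f\|_1^{1/3}\|f\|_4^{2/3}$, gives $\|f\|_2\le3^j\|f\|_1$. By interpolation,
$$\|f\|_{2j/(2j-1)}\le\|f\|_1^{1-1/j}\|f\|_2^{1/j}\le3\|f\|_1 .$$
Also $\|u\|_{2j}\le\sqrt{2j/M}$. Hölder's inequality gives $|\mathbb E fu|\le3\sqrt{2j/M}\,\|f\|_1$. Extend this functional to all of $L^1$ by Hahn–Banach, and let $G_0$ represent the extension. ∎

**Actions.** Let $M=cj$. Choose a binary matrix with $M$ columns, any $j+1$ of which are linearly independent. Let $\mathcal A\subset\{\pm1\}^M$ be its row space, written multiplicatively. Greedy selection of the columns achieves $|\mathcal A|\le2(ec)^j\le e^{M/16}$ for large $c$. The uniform law on $\mathcal A$ is $(j+1)$-wise independent.

Let $\nu_+$ be the density of that law on the cube, and put
$$\nu=(1+\nu_+)/2,\qquad D=\nu-1 .$$
Then $|D|\le\nu\le2^M$, and every Fourier character of $D$ has degree at least $j+2$. Define
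$$v(W)=\frac1M\ln\Big(\frac1{|\mathcal A|}\sum_{a\in\mathcal A}e^{\sum_ia_iW_i}\Big).$$
On $\mathcal A$ we have $v\ge15/16$. Jensen's inequality gives $0\le\mathbb Ev\le\ln\cosh1$. Therefore
$$\Delta:=\mathbb E_{\nu_+}v-\mathbb Ev\ge\tfrac12,\qquad \mathbb E_\nu v\ge\tfrac{15}{32}.$$
Set
$$G=G_0/\nu,\qquad g=4G/\Delta,\qquad h=(u-G)/4 .$$
For large $c$ we have $|G|\le1/16$, so $|g|,|h|\le1/2$. Moreover, $4\nu h=Du+(u-G_0)$ has only characters of degree greater than $j$.

**The family.** A state is a pair $(b,Y)$, with $b\in\{\pm1\}$ and $Y\in\{\pm1\}^{[M]\times\mathbb F_R}$. The problems are indexed by the $R^{j+1}$ polynomials $\sigma$ of degree at most $j$ over $\mathbb F_R$. Put
$$W_i=Y_{i,\sigma(i)},\qquad X_i=a_iW_i .$$
Relative to the uniform law on states, $\mu_S=\nu_0$ has density $\nu(W)$, and $P(\cdot|s,a)$ has density
$$\nu(W')\big(1+b'h(X)\big)+g(X)D(W').$$
This integrates to one and lies between $0$ and $2\nu(W')$. The reward is $b$, and $\pi_D=\pi_{\rm ref}$ is uniform. Thus (C2) holds with $C=|\mathcal A|$.

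Let $c_1=\mathbb E_\nu v/8$ and $Q=b+u(X)/8+c_1$. Since $\eta=1/(8M)$, we have $V_Q=b+v(W)/8+c_1$. Hence
$$PV_Q=h+g\Delta/16+2c_1=u(X)/4+2c_1 .$$
With $\beta=1/2$ this says $\mathcal TQ=Q$, so $Q=Q^*$.

This function is linear in
$$\phi=d^{-1/2}\big(1,\ b,\ (a_iY_{i,y})_{i,y}\big),$$
with parameter norm at most $2\sqrt d$. Pairwise independence gives $\mathbb E_\mu\phi\phi^\top=I/d$. Up to a state-dependent shift, the logits $Q^*/\eta$ lie in $[-M,M]$, so (C3) holds with $K=e^{2M}$. The features and the reward do not depend on $\sigma$.

**Queries.** Let $\mathbb E_0$ denote expectation under the uniform law on triples $(s,a,s')$. Since $\nu(W)=\nu(X)$, the data density $L_\sigma$ satisfies
$$L_\sigma-1=[\nu(X)\nu(W')-1]+b'(\nu h)(X)\nu(W')+(\nu g)(X)D(W').$$
For fixed $a$, every character on the right uses only matrix positions $(i,\sigma(i))$, and it uses more than $j$ of them in $Y$ or in $Y'$. Distinct polynomials agree at no more than $j$ points. The functions $L_\sigma-1$ are therefore pairwise orthogonal. Their squared norms are at most $\|L_\sigma\|_\infty\le2\cdot4^M\le2R^{j/2}$.

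Fix the algorithm's random seed and answer every query using $\mathbb E_0$. By Bessel's inequality, each answer is invalid for at most $2R^{j/2}/\tau^2$ indices $\sigma$. Since $d\le R^3$, we have $t/\tau^2\le R^{j/2}$. All answers are therefore valid except for a fraction $2/R$ of the indices. The resulting policy $\pi$ does not depend on $\sigma$.

**Suboptimality.** Let $\bar a_i(s)=\sum_a\pi(a|s)a_i$. Then
$$\mathbb E_{s\sim\mu_S,\,a\sim\pi}\,u(X)=\frac1M\sum_i\Big(\mathbb E_0[\bar a_iW_i]+\mathbb E_0[\bar a_iW_iD(W)]\Big).$$
Average over a uniform $\sigma$.

- The value $\sigma(i)$ is uniform and the entries $Y_{i,y}$ are orthonormal. The first term therefore has mean absolute value at most $R^{-1/2}$.
- The functions $W_iD(W)$ have only characters of degree greater than $j$, so they are orthogonal for distinct $\sigma$. The second term has mean absolute value at most $(2^M/R^{j+1})^{1/2}\le R^{-1/2}$.

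By Markov's inequality, $\mathbb Eu(X)\le1/4$ except for a fraction $8/\sqrt R$ of the indices. For the remaining indices, the first term of (1) gives
$$J(\pi^*)-J(\pi)\ge\mathbb E_{\mu_S}\big[V^*-\langle\pi,Q^*\rangle\big]\ge\frac18\Big(\frac{15}{32}-\frac14\Big)>\frac1{40}.$$

Let the oracle for each problem return the $\mathbb E_0$ answer whenever it is valid, and the true mean otherwise. Since $2/R+8/\sqrt R\le1/2$, averaging over the seed proves the theorem. ∎

## Appendix B: Related Works

**Bellman Residual Minimization.** Dai et al. (2018) prove convergence to stationary points for a smoothed minimax objective. Lee and Yang (2026) obtain global convergence in the tabular case and stationarity with linear features. The theorem of Kang and Jang (2025) allows nonlinear parameterizations and dependent data, conditionally on its geometric assumptions. Theorem 3 obtains the same rate in $n$ for linear models, with a different algorithm and without those assumptions.

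**Learning without completeness.** Melo et al. (2008) prove convergence of linear Q-learning under a discount-dependent comparison between behavior and greedy feature covariances. The closest result for soft control is that of van der Laan and Kallus (2025). They prove local contraction under realizability and obtain global convergence by annealing. Annealing requires small approximation error at the intermediate temperatures and accurate occupancy ratios. Our assumptions concern one temperature and involve no ratio class. Zheng (2026) studies efficient offline learning when the values of all policies are linear. The hardness result of Kane et al. (2022) concerns online learning without a covering dataset.

**Sources of the techniques.** Planning on a random grid with a known bounded density is due to Rust (1997). The potential argument in Lemma 5 comes from regularity and multicalibration (Trevisan et al., 2009; Hébert-Johnson et al., 2018). Voloshin et al. (2021) fit models against products of weights and values drawn from supplied classes. Sandwiching polynomials are a standard tool in pseudorandomness (Bazzi, 2009). The last stage of Theorem 3 is instrumental-variable estimation with learned instruments (Newey, 1990). Theorem 4 uses the orthogonality method of Blum et al. (1994) and planted distributions with limited independence, as in Feldman et al. (2015).

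The new ingredients are the policy-dependent sandwich of Lemma 1 and the use of the learned kernel's own rows as test weights. Together they keep the horizon out of the exponent.
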